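# A SHORT CONVERGENCE PROOF FOR Q-LEARNING WITH CONTINUOUS STATE SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the kernel Q-learning algorithm of Barty, Girardeau, Roy and Strugarek for finite-horizon Markov Decision Problems, and give a short proof of their almost sure convergence theorem. Once the tail of the noise series has been added to the error, the triangle inequality shows that the resulting sequence is eventually trapped in every ball around the origin. The only martingale result quoted is Doob's maximal inequality.

The same proof removes one of the summability assumptions and lets the kernel bias vanish arbitrarily slowly. We illustrate this on a task with discontinuous costs.

## 1. Introduction

A Markov Decision Problem (MDP) asks for decision rules that steer a random system at least expected cost. Q-learning solves it by correcting an estimate of the optimal cost after each simulated transition. For finite state spaces its convergence is classical [WD92, Tsi94]. An elementary account is given in [RA21], and the finite-horizon case is treated in [VB21] by the ODE method.

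For a continuous state space, Barty, Girardeau, Roy and Strugarek [BGRS06] spread each correction around the visited state with a kernel of shrinking bandwidth. Their Theorem 2.2 states that the estimates converge almost surely to the optimal Q-functions. Their proof expands the squared error, estimates the cross terms until an almost-supermartingale appears, and applies the Robbins-Siegmund lemma [RS71]. That lemma needs summable perturbations, so an auxiliary summability property is carried through a backward induction on the dates. We know of no other proof of this theorem. The later kernel methods of Carden [Car14] and Wang [Wan26] are different algorithms, designed for discounted problems.

Another tradition in stochastic approximation first shows that a noise series converges, and then argues on each sample path. Derman and Sacks [DS59] proved Dvoretzky's theorem [Dvo56] in this way; see [Ven66] for Hilbert space versions of that theorem. The work closest to ours in method is that of Karandikar and Rao [KR24, Theorem 5], in Banach spaces. They assume steps tending to zero and a fixed mean field, unroll the recursion, and prove boundedness before convergence. In [BGRS06] the mean field is biased, and the effective steps are not assumed to be bounded.

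We give a pathwise proof that uses no squared-error recursion, no auxiliary summability property and no preliminary bound on the iterates. Its main point is to compare the drift with the *end* of each step, after the noise has been absorbed into the error. One inequality then gives both stability and convergence, whatever the size of the steps.

Several ingredients are borrowed. The backward induction and the two elementary estimates (6) and (10) are from [BGRS06]. Shifting the iterates by a noise process is a standard device (see [Tsi94], or recently [Cha26]), and attraction to a small ball goes back to [Dvo56]. A bias that merely tends to zero is allowed, for finite state spaces, in [SJLS00, Lemma 1]. The stability gained by evaluating a drift at the end of a step is familiar from implicit schemes [THA15]; here it serves to analyze an explicit one.

Section 2 recalls the problem and the algorithm and proves the theorem. Section 3 treats an example that is covered by the new proof but not by the original assumptions.

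## 2. Theoretical Framework

**2.1. The Q-learning formulation.** The state space is a Borel set $S\subseteq\mathbb R^d$, the decision sets $\mathbb U_0,\dots,\mathbb U_T$ are finite, and the noises $W_1,\dots,W_T$ are independent. At date $j<T$, a decision $U_j\in\mathbb U_j$ costs $L_j(X_j,U_j,W_{j+1})$ and moves the state to

$$X_{j+1}=f_j(X_j,U_j,W_{j+1}). \tag{1}$$

The final cost is $G(X_T)$. The optimal Q-functions and the Bellman functions $V_j^*(x)=\min_{u\in\mathbb U_j}Q_j^*(x,u)$ are determined by $Q_T^*(x,u)=G(x)$ and

$$Q_j^*(x,u)=\mathbb E\left[L_j(x,u,W_{j+1})+V_{j+1}^*\big(f_j(x,u,W_{j+1})\big)\right],\qquad j<T. \tag{2}$$

A *trajectory* is generated by drawing $X_0$ from a fixed law, each $U_j$ from a fixed law $\pi_j$, and the noises, all independently, and then applying (1). Every decision has probability at least $\underline\pi>0$. Let $\nu_j$ be the law of $X_j$, and let $\mu_j=\nu_j\otimes\pi_j$ be that of $(X_j,U_j)$. We write $\|\cdot\|_{\nu_j}$ and $\|\cdot\|_{\mu_j}$ for the corresponding $L^2$ norms.

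As is implicit in [BGRS06], all data are Borel, the expectations in (2) are finite, and $Q_j^*\in L^2(\mu_j)$ for $j<T$.

**2.2. Martingale series.** Doob's maximal inequality [Doo53, Chapter VII] states that a nonnegative real submartingale $(Z_n)$ satisfies $\mathbb P(\sup_n Z_n>\lambda)\le\lambda^{-1}\sup_n\mathbb E Z_n$ for $\lambda>0$. We need one textbook consequence, whose proof we include. Given a filtration $(\mathcal F^k)$, write $\mathbb E^k=\mathbb E[\,\cdot\mid\mathcal F^k]$.

**Lemma 2.1.** *Let $\xi_k$, $k\ge1$, be $\mathcal F^{k+1}$-measurable random elements of a separable Hilbert space. If $\mathbb E^k\xi_k=0$ and $\sum_k\mathbb E^k\|\xi_k\|^2<\infty$ a.s., then $\sum_k\xi_k$ converges a.s.*

*Proof.* Multiply $\xi_k$ by the indicator of the $\mathcal F^k$-measurable event $\{\sum_{i\le k}\mathbb E^i\|\xi_i\|^2\le N\}$. Almost every path is unchanged for some integer $N$, so we may assume that $\sum_k\mathbb E\|\xi_k\|^2<\infty$. The partial sums $M_n=\sum_{k<n}\xi_k$ satisfy $\mathbb E^n\|M_{n+1}-M_p\|^2=\|M_n-M_p\|^2+\mathbb E^n\|\xi_n\|^2$ for $n\ge p$. Doob's inequality gives, for every $\lambda>0$,

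$$\mathbb P\Big(\sup_{n\ge p}\|M_n-M_p\|^2>\lambda\Big)\le\frac1\lambda\sum_{k\ge p}\mathbb E\|\xi_k\|^2\xrightarrow[p\to\infty]{}0 .$$

Hence $(M_n)$ is a.s. a Cauchy sequence. □

**2.3. Q-learning with kernels.** Fix real numbers $\rho_k\ge0$ and $\varepsilon_k>0$, and bounded kernels $K_j^k:(S\times\mathbb U_j)^2\to\mathbb R$. As in the theorem and proof of [BGRS06], the parameters used to pass from iteration $k$ to iteration $k+1$ carry the index $k$.

**Algorithm 2.2** ([BGRS06]). *Set $Q_j^0=0$ for $j<T$, and $Q_T^k(x,u)=G(x)$ for all $k$. Write $V_j^k(x)=\min_{u\in\mathbb U_j}Q_j^k(x,u)$. For $k\ge0$:*

- *Draw a trajectory $(X^{k+1},U^{k+1},W^{k+1})$, independent of the previous ones.*
- *For each $j<T$, set*

$$\begin{aligned}
\Delta_j^{k+1}&=L_j(X_j^{k+1},U_j^{k+1},W_{j+1}^{k+1})+V_{j+1}^k(X_{j+1}^{k+1})-Q_j^k(X_j^{k+1},U_j^{k+1}),\\
D_j^{k+1}&=\Delta_j^{k+1}\,K_j^k(X_j^{k+1},U_j^{k+1},\cdot,\cdot),\\
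Q_j^{k+1}&=Q_j^k+\rho_kD_j^{k+1}.
\end{aligned}\tag{3}$$

**2.4. Convergence Proof.** Let $\mathcal F^k$ be generated by the first $k$ trajectories. The Bellman residual at iteration $k$ is

$$r_j^k(x,u)=\mathbb E^k\left[L_j(x,u,W_{j+1}^{k+1})+V_{j+1}^k\big(f_j(x,u,W_{j+1}^{k+1})\big)\right]-Q_j^k(x,u).$$

The first assertion below is [BGRS06, Theorem 2.2], with the mode of convergence established there.

**Theorem 2.3.** *Suppose that for each $j<T$ there is a constant $b_j$ such that, almost surely and for all $k\ge1$,*

$$\Big\|r_j^k-\frac1{\varepsilon_k}\mathbb E^kD_j^{k+1}\Big\|_{\mu_j}\le b_j\varepsilon_k\Big(1+\|V_{j+1}^k-V_{j+1}^*\|_{\nu_{j+1}}+\|Q_j^k-Q_j^*\|_{\mu_j}\Big), \tag{4a}$$

*and that*

$$\sum_{k\ge1}\rho_k^2\,\mathbb E^k\|D_j^{k+1}\|_{\mu_j}^2<\infty\quad\text{a.s.}, \tag{4b}$$

$$\varepsilon_k\to0,\qquad\sum_k\rho_k\varepsilon_k^2<\infty,\qquad\sum_k\rho_k\varepsilon_k=\infty. \tag{4c}$$

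*Then $\|Q_j^k-Q_j^*\|_{\mu_j}\to0$ a.s. for every $j\le T$.*

*The conclusion still holds if (4a) and (4c) are weakened to $\sum_k\rho_k\varepsilon_k=\infty$ and*

$$\Big\|r_j^k-\frac1{\varepsilon_k}\mathbb E^kD_j^{k+1}\Big\|_{\mu_j}\le b\,\|V_{j+1}^k-V_{j+1}^*\|_{\nu_{j+1}}+\delta_k\big(1+\|Q_j^k-Q_j^*\|_{\mu_j}\big), \tag{5}$$

*for some constant $b$ and some sequence $\delta_k\to0$.*

*Proof.* Assumptions (4a) and (4c) give (5) with $\delta_k=\varepsilon_k\max_j|b_j|$ and $b=\sup_k\delta_k$, so we prove the second assertion.

At date $T$ there is no error. Arguing by backward induction, fix $j<T$ and suppose that $\|V_{j+1}^k-V_{j+1}^*\|_{\nu_{j+1}}\to0$ a.s. Write $\|\cdot\|=\|\cdot\|_{\mu_j}$ and

$$e_k=Q_j^k-Q_j^*,\qquad\alpha_k=\rho_k\varepsilon_k,\qquad m_k=\frac1{\varepsilon_k}\mathbb E^kD_j^{k+1}.$$

**1. The drift is close to $-e_k$.** By (2),

$$(r_j^k+e_k)(x,u)=\mathbb E^k\left[(V_{j+1}^k-V_{j+1}^*)\big(f_j(x,u,W_{j+1}^{k+1})\big)\right].$$

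Jensen's inequality and the definition of $\nu_{j+1}$ therefore give

$$\|r_j^k+e_k\|\le\|V_{j+1}^k-V_{j+1}^*\|_{\nu_{j+1}}. \tag{6}$$

Adding (5) and using the induction hypothesis, we obtain, almost surely,

$$\|m_k+e_k\|=o(1+\|e_k\|). \tag{7}$$

**2. Absorbing the noise.** Put $\xi_k=\rho_k(D_j^{k+1}-\mathbb E^kD_j^{k+1})$, so that $e_{k+1}=e_k+\alpha_km_k+\xi_k$. The $k$-th term of the series (4b) equals $\|\alpha_km_k\|^2+\mathbb E^k\|\xi_k\|^2$. Thus, almost surely, $\alpha_km_k\to0$ and, by Lemma 2.1, $\sum_k\xi_k$ converges. Fix a path on which these two facts and (7) hold, and set

$$y_k=e_k+\sum_{i\ge k}\xi_i,\qquad\text{so that}\qquad y_{k+1}=y_k+\alpha_km_k .$$

Both $y_k-e_k$ and $y_{k+1}-e_k$ tend to $0$. We may therefore replace $e_k$ by $y_{k+1}$ in (7):

$$\|m_k+y_{k+1}\|=o(1+\|y_{k+1}\|). \tag{8}$$

**3. Every ball traps $y_k$.** Let $\eta>0$. By (8), there is $k_0$ such that $\|m_k+y_{k+1}\|\le\frac12\|y_{k+1}\|$ whenever $k\ge k_0$ and $\|y_{k+1}\|>\eta$. For any such $k$, the triangle inequality gives

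$$\|y_k\|=\big\|(1+\alpha_k)y_{k+1}-\alpha_k(m_k+y_{k+1})\big\|\ge\Big(1+\frac{\alpha_k}2\Big)\|y_{k+1}\|\ge\|y_{k+1}\|+\frac{\eta}{2}\,\alpha_k. \tag{9}$$

So, from $k_0$ on, every step that ends outside the ball $\{\|y\|\le\eta\}$ lowers the norm by at least $\eta\alpha_k/2$. Since $\sum_k\alpha_k=\infty$, some step after $k_0$ ends inside the ball. No later step can leave it, because that step would raise the norm. As $\eta$ is arbitrary, $y_k\to0$, and hence $e_k\to0$.

Finally, $|V_j^k(x)-V_j^*(x)|^2\le\max_u|e_k(x,u)|^2\le\underline\pi^{-1}\sum_u\pi_j(u)|e_k(x,u)|^2$. Integrating gives

$$\|V_j^k-V_j^*\|_{\nu_j}\le\underline\pi^{-1/2}\|e_k\|\to0, \tag{10}$$

which completes the induction. □

*Remark 2.4.* **Why the end of the step.** The usual pathwise argument writes $y_{k+1}=(1-\alpha_k)y_k+\alpha_k(m_k+y_k)$, which is a convex combination only if $\alpha_k\le1$. Assumption (4c) gives no such bound: it allows $\varepsilon_k=2^{-k}$ and $\rho_k=k2^k$, for which $\alpha_k=k$. In (9) the coefficient is $1+\alpha_k$, which is always positive. Moreover, (9) applies to every late step that *ends* outside the ball, so the same inequality forces entry and forbids exit.

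## 3. A Task on the Circle

This section is not needed for the proof. It shows what the weaker assumption (5) adds.

An agent moves on $S=[0,1)$ according to $f_j(x,u,w)=x+u+w \pmod 1$, where $w$ is real and $u$ ranges over $N$ given real numbers. The costs $L_j$ and $G$ are arbitrary Borel functions bounded in absolute value by $C$. The initial state and the decisions are drawn uniformly, so every $\mu_j$ is uniform.

Take $\rho_k=(k+1)^{-1/2}$, and let $h_k$ be the largest number of the form $2^{-n}$ not exceeding $\rho_k$. The *cells* of iteration $k$ are the sets $[ih_k,(i+1)h_k)\times\{u\}$, each of mass $\varepsilon_k=h_k/N$. Then $\sum_k\rho_k\varepsilon_k=\infty$ and $\sum_k\rho_k^2\varepsilon_k<\infty$. Let $K_j^k$ equal $1$ when its two state-decision pairs lie in the same cell, and $0$ otherwise.

The partitions are nested, so for $j<T$ the function $Q_j^k$ is constant on the cells of iteration $k$. An update replaces its value on one cell by a convex combination of that value and the sampled value of $L_j+V_{j+1}^k$. By induction on $k$, $|Q_j^k|\le(T-j+1)C$. Hence $\|D_j^{k+1}\|_{\mu_j}^2=\varepsilon_k|\Delta_j^{k+1}|^2=O(\varepsilon_k)$, and (4b) holds.

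Let $\Pi_k$ be the orthogonal projection that averages over the cells. Then $\varepsilon_k^{-1}\mathbb E^kD_j^{k+1}=\Pi_kr_j^k$ and $\Pi_kQ_j^k=Q_j^k$, so

$$r_j^k-\Pi_kr_j^k=(I-\Pi_k)(r_j^k+Q_j^k-Q_j^*)+(I-\Pi_k)Q_j^* .$$

Inequality (6) uses none of the assumptions of the theorem. It yields (5) with $b=1$ and $\delta_k=\max_{j<T}\|(I-\Pi_k)Q_j^*\|_{\mu_j}$, which tends to zero because dyadic step functions are dense in $L^2$. The algorithm therefore converges almost surely in $L^2$ for all bounded Borel costs.

The original assumptions can fail here, whichever positive sequence $(\varepsilon_k)$ is used in them. Take $T=1$, $G=0$ and $L_0(x,u,w)=\ell(x)=\mathbf 1_{[0,1/3)}(x)$. The left side of (4a) is the distance from $\ell$ to a function that is constant on the cells. The point $1/3$ cuts its dyadic interval into proportions $1/3$ and $2/3$, so this distance is at least $(2h_k/9)^{1/2}$. Since $0\le Q_0^k\le1$, the right side is at most $2b_0\varepsilon_k$. Thus (4a) forces $\varepsilon_k^2\ge ch_k$ for some $c>0$. Then $\sum_k\rho_k\varepsilon_k^2=\infty$, contrary to (4c).
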